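# A SHARP DINI CONDITION FOR THE MAXIMALITY OF VARIATIONAL SUMS OF OPERATORS OF TYPE (D)

Claude

*Autonomous unpublished manuscript*

**Abstract**

Revalski and Théra proved that, in a reflexive Banach space, the variational sum of two maximal monotone operators is maximal whenever the closure of their pointwise sum is maximal. We weaken this hypothesis, and we allow operators of type (D) in an arbitrary Banach space. It suffices that a $K$-functional attached to the pair be dominated by the square of a fixed Dini modulus, at those points where the resolvent problem for the extended sum has no approximate solutions. The variational sum is then the same for all equivalent norms. The criterion covers certain pairs whose extended sum is a single point. It fails, already in the plane, for every modulus which violates the Dini condition.

**Keywords:** monotone operators, variational sum, extended sum, Yosida regularizations, type (D), Dini condition

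**AMS subject classification:** 47H05, 47H14, 49J53

## 1 Introduction

The variational sum $A\underset{v}{+}B$ of two maximal monotone operators is the lower graph limit of the sums $A_\lambda+B_\mu$ of their Yosida regularizations. It was defined in Hilbert spaces by Attouch, Baillon and Théra [1], and in suitably renormed reflexive spaces by Revalski and Théra [14]. The latter authors compared it with the extended sum, which is built from enlargements. They proved ([14], Theorem 4.12) that both sums equal $\overline{A+B}$ when this operator is maximal monotone.

Later, García [7] showed that in reflexive spaces the variational sum has closed graph and always contains the extended sum. García and Lassonde [8] proved that it is representable by a convex function, and recorded the question of its maximality. Bueno, García and Marques Alves [6] carried the definition and the representability over to operators of type (D) in general Banach spaces. These results give maximality when the extended sum is large enough to determine the variational one. They do not decide the matter when the extended sum is, for instance, a single point.

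We look instead at the speed with which the regularized problems degenerate. To describe the outcome, take the setting of [14], with $\mathrm{Dom}(A)\cap\mathrm{Dom}(B)\ne\emptyset$. Let $J$ be the duality mapping and, given $(y,y^*)$, let $x_\nu$ solve

$$y^*\in J(x_\nu-y)+Ax_\nu+B_\nu x_\nu. \tag{1.1}$$

By a theorem of Brezis, Crandall and Pazy ([4], Theorem 2.1), $A+B$ is maximal exactly when $\|B_\nu x_\nu\|=O(1)$ as $\nu\downarrow0$, for all data $(y,y^*)$. At the other extreme, the bound $O(\nu^{-1/2})$ always holds. We show that a very small gain over this automatic bound is enough. If

$$\|B_\nu x_\nu\|=O\big(\nu^{-1/2}|\log\nu|^{-\sigma}\big)$$

for all data, with a fixed $\sigma>1$, then the variational sum is maximal and does not depend on the choice of an equivalent norm. For $\sigma=1$ maximality can fail.

Section 2 collects the known facts we use. In Section 3 we introduce a sum which does not depend on the norm and lies between the extended and the variational sums. This already extends Theorem 4.12 of [14], with closures taken in norm, to operators of type (D) in any Banach space. Section 4 contains the main result, Theorem 4.2, and its consequences. In Section 5 we apply it to a pair with trivial extended sum, and we prove that among the moduli considered the Dini condition cannot be relaxed.

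Several ingredients are borrowed. Comparing two Yosida parameters through monotonicity is classical (see [3]). Sums formed at nearby points appear in Thibault's sequential calculus [17]. The function $r$ below, and its use for finding nearby points of a graph, come from the work of Simons [16] and of Marques Alves and Svaiter [13]. Our functional $K_\nu$ is modelled on Peetre's $K$-functional (see [2]), and the summation over dyadic scales is in the spirit of Young's integral [18].

## 2 Some preliminaries

Let $X$ be a real Banach space, regarded as a subspace of $X^{**}$. We equip $Z:=X\times X^*$ with the norm $\|(x,x^*)\|:=(\|x\|^2+\|x^*\|^2)^{1/2}$ and identify operators with their graphs. For $s=(x,x^*)\in Z$ put

$$q(s):=\langle x,x^*\rangle,\qquad r(s):=\tfrac12\|s\|^2+q(s)\ge0 .$$

Thus $T\subset Z$ is monotone when $q(s-s')\ge0$ for all $s,s'\in T$, and $r(s)=0$ means that $-x^*\in Jx$. Expanding the products gives

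$$|r(s+h)-r(s)|\le2\|s\|\,\|h\|+\|h\|^2, \tag{2.1}$$

$$q(s-s')\le r(s-p)+r(s'-p) \tag{2.2}$$

for all $s,s',h,p\in Z$. In particular,

$$r(s-s')\le r(s-p)+2\|s-s'\|\,\|s'-p\|+\|s'-p\|^2. \tag{2.3}$$

The inequality $r(s)\le\delta^2$ says that $-x^*$ is a $\delta^2$-subgradient of $\frac12\|\cdot\|^2$ at $x$. Hence the Brøndsted–Rockafellar theorem [5] yields, for $\delta>0$:

$$r(s)\le\delta^2\ \Longrightarrow\ \text{there is }w\in Z\text{ with }r(w)=0\text{ and }\|w-s\|\le2\delta. \tag{2.4}$$

For $T\subset Z$ we set

$$Q(T):=\Big\{p\in Z:\ \inf_{s\in T}r(s-p)=0\Big\}.$$

This is the set of data for which the resolvent problem for $T$ is approximately solvable. In the terminology of [16], $T$ is *quasidense* when $Q(T)=Z$.

Let $T$ be maximal monotone. Its $\varepsilon$-enlargement is
$$T^\varepsilon:=\{s\in Z:\ q(s-s')\ge-\varepsilon\text{ for all }s'\in T\}.$$
Denote by $\widetilde T$ the set of all $(a,u)\in X^{**}\times X^*$ such that $\langle a-y,u-y^*\rangle\ge0$ for every $(y,y^*)\in T$. Following Gossez [9], $T$ is of *type (D)* if every point of $\widetilde T$ is the weak$^*\times$norm limit of a bounded net from $T$. This class contains all maximal monotone operators in reflexive spaces and all subdifferentials of proper lower semicontinuous convex functions. If $T$ is of type (D), passing to the limit along such nets shows that $\widetilde T$ is monotone and that

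$$\langle a-x_0,u-u_0\rangle\ge-\varepsilon\quad\text{for }(a,u)\in\widetilde T,\ (x_0,u_0)\in T^\varepsilon. \tag{2.5}$$

For $T$ of type (D) and $\lambda>0$, the Yosida regularization is defined as in [12]: $u\in T_\lambda x$ if there is $a\in X^{**}$ with

$$(a,u)\in\widetilde T,\qquad\|x-a\|=\lambda\|u\|,\qquad\langle x-a,u\rangle=\lambda\|u\|^2. \tag{2.6}$$

In the setting of [14] this is the usual regularization. We put $T_0:=T$; then (2.6) holds with $a=x$.

**Theorem 2.1** (Marques Alves and Svaiter; see also [6], Facts 2, 4 and 5)

(a) ([11], Theorem 4.4, and [13], Theorem 3.6) *A maximal monotone operator $T$ is of type (D) if and only if $Q(T)=Z$.*

(b) ([12], Theorem 4.6) *If $T$ is of type (D) and $\lambda>0$, then $T_\lambda$ is everywhere defined and maximal monotone of type (D).*

(c) ([13], Lemma 3.5) *The sum of two maximal monotone operators of type (D), one of which is everywhere defined, is maximal monotone of type (D).*

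We will recognize maximality by the following lemma. Its maximality assertion is Theorem 2.2 of [16].

**Lemma 2.2** *Let $T\subset Z$ be monotone. Then $Q(T)$ is closed. If $T$ is closed and $Q(T)=Z$, then $T$ is maximal monotone of type (D).*

**Proof:** Let $p_n\in Q(T)$ converge to $p$. Choose $s_n\in T$ with $r(s_n-p_n)\to0$, and fix $s'\in T$. Since $\frac12\|s_n-s'\|^2\le r(s_n-s')$, inequality (2.3) shows that $\{s_n\}$ is bounded. Then $r(s_n-p)\to0$ by (2.1), so $p\in Q(T)$.

If $p$ is monotonically related to $T$, then $\frac12\|s-p\|^2\le r(s-p)$ for all $s\in T$. When $Q(T)=Z$ and $T$ is closed, this forces $p\in T$. So $T$ is maximal, and Theorem 2.1(a) gives type (D). ■

From now on, $A$ and $B$ are maximal monotone operators of type (D). We write $\overline{A+B}$ for the operator $x\mapsto\overline{Ax+Bx}$. The *extended sum* is

$$(A\underset{ext}{+}B)(x):=\bigcap_{\varepsilon>0}\overline{A^\varepsilon x+B^\varepsilon x}.$$

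All closures are taken in norm. In reflexive spaces this is the extended sum of [14]. In other spaces there is also a version with weak$^*$ closures, which we do not consider.

Let $\mathcal I:=\{(\lambda,\mu):\lambda,\mu\ge0,\ \lambda+\mu>0\}$. By Theorem 2.1,

$$Q(A_\lambda+B_\mu)=Z\quad\text{for every }(\lambda,\mu)\in\mathcal I. \tag{2.7}$$

The *variational sum* $A\underset{v}{+}B$ ([1, 14, 6]) consists of those $s\in Z$ for which $\mathrm{dist}(s,A_\lambda+B_\mu)\to0$ as $(\lambda,\mu)\to0$ in $\mathcal I$. By continuity of $q$, each of its points is monotonically related to each point of the upper limit of the family $\{A_\lambda+B_\mu\}$. So the variational sum is monotone, and when it is maximal it is the graph limit of this family.

## 3 The concept of tempered sum

A *splitting* of $s=(x,x^*)\in Z$ is a choice of $(a,u)\in\widetilde A$ and $(b,v)\in\widetilde B$ with $u+v=x^*$. For $\nu>0$, its *$\nu$-energy* is

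$$\frac{\|x-a\|^2+\|x-b\|^2}{\nu}+\nu\big(\|u\|^2+\|v\|^2\big).$$

Let $E_\nu(s)\in[0,+\infty]$ be the infimum of the $\nu$-energies of all splittings of $s$. Clearly

$$E_\tau\le\max\{\tau/\nu,\nu/\tau\}\,E_\nu\quad\text{for all }\tau,\nu>0. \tag{3.1}$$

**Definition 3.1** *The tempered sum $A\underset{t}{+}B$ is the set of all $\bar s\in Z$ such that*

$$D_\nu(\bar s):=\inf_{s\in Z}\big(\|s-\bar s\|+E_\nu(s)^{1/2}\big)\longrightarrow0\quad\text{as }\nu\downarrow0 .$$

The functions $D_\nu$ are finite and $1$-Lipschitz, so the tempered sum is closed. An equivalent renorming changes $D_\nu$ by at most a constant factor. Hence the tempered sum does not depend on the norm.

By (2.6), every $s\in A_\lambda+B_\mu$ has a splitting with

$$\|x-a\|=\lambda\|u\|,\quad\langle x-a,u\rangle=\lambda\|u\|^2,\quad\|x-b\|=\mu\|v\|,\quad\langle x-b,v\rangle=\mu\|v\|^2.$$

We call such a splitting *canonical*. The next lemma compares it with an arbitrary one.

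**Lemma 3.2** (1) *For all $s,s'\in Z$ and $\nu>0$ we have $q(s-s')\ge-E_\nu(s)-E_\nu(s')$.*

(2) *Let $(\lambda,\mu)\in\mathcal I$, $\nu=\lambda+\mu$ and $s=(x,x^*)\in A_\lambda+B_\mu$. Let $c$ be the $\nu$-energy of a canonical splitting of $s$, and put $e:=\lambda\|u\|^2+\mu\|v\|^2$. Then for every $s'\in Z$*

$$e\le c\le4e+2\nu\|x^*\|^2, \tag{3.2}$$

$$c\le8q(s-s')+20E_\nu(s')+4\nu\|x^*\|^2. \tag{3.3}$$

*If $\lambda=\mu$, the terms containing $\|x^*\|$ can be omitted from both inequalities.*

(3) *If, in the situation of (2), $\nu\le1/4$, then*

$$\|s-s'\|^2\le4r(s-s')+18E_\nu(s'). \tag{3.4}$$

**Proof:** Inequalities involving an infinite $E_\nu$ are trivial. So take splittings of $s$ and $s'$ with $\nu$-energies $c$ and $c'$, and mark the objects belonging to $s'$ by primes. Put $\alpha=x-a$ and $\beta=x-b$. The monotonicity of $\widetilde A$ and $\widetilde B$ gives

$$q(s-s')\ge\langle\alpha-\alpha',u-u'\rangle+\langle\beta-\beta',v-v'\rangle.$$

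By the Cauchy–Schwarz inequality in $\mathbf R^4$, the absolute values of the four mixed terms add up to at most $\sqrt{cc'}$. Also $|\langle\alpha',u'\rangle|+|\langle\beta',v'\rangle|\le c'/2$. Therefore

$$q(s-s')\ge\langle\alpha,u\rangle+\langle\beta,v\rangle-\sqrt{cc'}-c'/2. \tag{3.5}$$

The right-hand side is at least $-c-c'$, which proves (1).

Now let the splitting of $s$ be canonical. Then $e\le c$ and $(\|\alpha\|^2+\|\beta\|^2)/\nu\le e$. Since $u+v=x^*$,

$$\nu(\|u\|^2+\|v\|^2)=e+\mu\|x^*-v\|^2+\lambda\|x^*-u\|^2\le3e+2\nu\|x^*\|^2.$$

This proves (3.2). If $\lambda=\mu$, direct computation gives $c=5e/2\le4e$.

Next, $\langle\alpha,u\rangle+\langle\beta,v\rangle=e$ and $\sqrt{cc'}\le c/8+2c'$. So (3.5) and (3.2) yield

$$q(s-s')\ge e-\frac c8-\frac52c'\ge\frac c8-\frac52c'-\frac\nu2\|x^*\|^2, \tag{3.6}$$

without the last term if $\lambda=\mu$. Taking the infimum over the splittings of $s'$, we get (3.3).

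Finally, if $\nu\le1/4$, then

$$\frac\nu2\|x^*\|^2\le\nu\|u'+v'\|^2+\nu\|s-s'\|^2\le2c'+\frac14\|s-s'\|^2.$$

Hence (3.6) gives $r(s-s')\ge\frac14\|s-s'\|^2-\frac92c'$, and (3.4) follows. ■

We can now place the new sum among the known ones. In reflexive spaces, the resulting inclusion of the extended sum in the variational sum is due to García [7].

**Theorem 3.3** *Let $A,B$ be maximal monotone operators of type (D) in a Banach space $X$. Then, whichever equivalent norm is used to form the variational sum,*

$$\overline{A+B}\ \subset\ A\underset{ext}{+}B\ \subset\ A\underset{t}{+}B\ \subset\ A\underset{v}{+}B.$$

**Proof:** The first three operators do not depend on the norm, so we may work with the given one. The first inclusion holds because $A\subset A^\varepsilon$ and $B\subset B^\varepsilon$.

Let $\bar s=(x_0,x_0^*)$ belong to the extended sum, and let $\varepsilon>0$. Choose $u_0\in A^\varepsilon x_0$ and $v_0\in B^\varepsilon x_0$ so that $s':=(x_0,u_0+v_0)$ satisfies $\|s'-\bar s\|\le\varepsilon$. Given $\nu>0$, put $\lambda=\nu/2$. By (2.7) there is $s=(x,x^*)\in A_\lambda+B_\lambda$ with $r(s-s')\le\varepsilon$. For a canonical splitting of $s$, (2.5) gives

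$$\langle x-x_0,u-u_0\rangle\ge-\varepsilon+\langle x-a,u-u_0\rangle\ge-\varepsilon+\frac\lambda2\big(\|u\|^2-\|u_0\|^2\big).$$

The same holds for $v$ and $v_0$. Adding the two inequalities and using $r(s-s')\le\varepsilon$, we obtain

$$\|s-s'\|^2+e\le6\varepsilon+\lambda\big(\|u_0\|^2+\|v_0\|^2\big)\le7\varepsilon$$

for all small $\nu$. Since $E_\nu(s)\le4e$, it follows that $\limsup_{\nu\downarrow0}D_\nu(\bar s)\le\varepsilon+3\sqrt{7\varepsilon}$. As $\varepsilon$ is arbitrary, the second inclusion is proved.

For the third, let $\nu=\lambda+\mu\le1/4$. By (2.7) and (3.4), $\mathrm{dist}(s',A_\lambda+B_\mu)\le5E_\nu(s')^{1/2}$ for every $s'\in Z$. Consequently $\mathrm{dist}(\bar s,A_\lambda+B_\mu)\le5D_{\lambda+\mu}(\bar s)$ for every $\bar s\in Z$. ■

Since the variational sum is monotone, Theorem 4.12 of [14] extends as follows.

**Corollary 3.4** *Under the assumptions of Theorem 3.3, if one of the four operators is maximal monotone, then it equals all those to its right. In particular, all four coincide when $\overline{A+B}$ is maximal monotone.*

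## 4 Maximality of the variational sum

For $p\in Z$ and $\nu>0$ define

$$K_\nu(p):=\inf_{s\in Z}\big(r(s-p)+E_\nu(s)\big).$$

At each point $s$ of $A+B$ we have $E_\nu(s)=O(\nu)$. Hence $K_\nu(p)=O(1)$ as $\nu\downarrow0$ whenever the domains of $A$ and $B$ meet. If $X$ is reflexive and $A+B$ is maximal, Rockafellar's surjectivity theorem [15] gives $s\in A+B$ with $r(s-p)=0$, so that $K_\nu(p)=O(\nu)$. We are interested in the rates between these two.

By a *modulus* we mean a nondecreasing function $\omega:(0,1]\to(0,+\infty)$ such that $\omega(\nu)/\sqrt\nu$ is nonincreasing. It is a *Dini modulus* if

$$\Omega(\nu):=\int_0^\nu\frac{\omega(t)}t\,dt<+\infty .$$

The powers $\nu^\theta$, $0<\theta\le1/2$, are Dini moduli. The function $(2\sigma+|\log\nu|)^{-\sigma}$ is a modulus for every $\sigma>0$, and a Dini modulus exactly when $\sigma>1$.

Every modulus satisfies $\omega(t)\ge\omega(\nu)\sqrt{t/\nu}$ for $t\le\nu$. In particular $\int_{\nu/2}^\nu\omega(t)t^{-1}dt\ge\omega(\nu)/2$. Thus, for a Dini modulus,

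$$\sqrt\nu\le\frac{\omega(\nu)}{\omega(1)},\qquad\sum_{k\ge0}\omega(2^{-k}\nu)\le2\Omega(\nu). \tag{4.1}$$

We also record a consequence of (3.3) and (2.2). In the notation of Lemma 3.2(2), for every $p\in Z$,

$$E_\nu(s)\le c\le8r(s-p)+20K_\nu(p)+4\nu\|x^*\|^2, \tag{4.2}$$

and the last term can be omitted if $\lambda=\mu$.

The following lemma produces points of the tempered sum by repeatedly halving the parameter.

**Lemma 4.1** *Let $\omega$ be a Dini modulus, $M>0$ and $0<\nu\le1/4$. Put $\nu_k:=2^{-k}\nu$ and $R:=14M\Omega(\nu)$. For $k\ge1$ let $T_k:=A_{\lambda_k}+B_{\mu_k}$, where $(\lambda_k,\mu_k)\in\mathcal I$ and $\lambda_k+\mu_k=\nu_k$. Suppose that $s_0\in Z$ satisfies $E_\nu(s_0)\le M^2\omega(\nu)^2$, and that*

$$E_{\nu_k}(s)\le M^2\omega(\nu_k)^2\quad\text{whenever }k\ge1,\ s\in T_k,\ \|s-s_0\|\le R.$$

*Then there is $\bar s\in A\underset{t}{+}B$ with $\|\bar s-s_0\|\le R$.*

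**Proof:** We construct points $s_k$ such that

$$E_{\nu_k}(s_k)\le M^2\omega(\nu_k)^2,\qquad\|s_{k+1}-s_k\|\le7M\omega(\nu_k).$$

Suppose $s_0,\dots,s_k$ have been found. By (2.7) there is $s_{k+1}\in T_{k+1}$ with $r(s_{k+1}-s_k)\le M^2\omega(\nu_k)^2$. By (3.1), $E_{\nu_{k+1}}(s_k)\le2M^2\omega(\nu_k)^2$. So (3.4) gives

$$\|s_{k+1}-s_k\|^2\le40M^2\omega(\nu_k)^2 .$$

Now (4.1) shows that $\|s_{k+1}-s_0\|\le R$, and the hypothesis supplies the required bound for $E_{\nu_{k+1}}(s_{k+1})$.

By (4.1) the sequence converges to some $\bar s$ with $\|\bar s-s_0\|\le R$. For $\nu_{k+1}\le\tau\le\nu_k$ we have

$$D_\tau(\bar s)\le\|s_k-\bar s\|+\sqrt2\,M\omega(\nu_k).$$

The right-hand side tends to $0$, so $\bar s$ belongs to the tempered sum. ■

The lemma needs a bound which is uniform on a ball. In our main result only pointwise bounds are assumed. Baire's theorem gives uniformity on some ball of data, and a translation carries it to the graphs of the regularized sums.

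**Theorem 4.2** *Let $A,B$ be maximal monotone operators of type (D) in a Banach space $X$, and let $\omega$ be a Dini modulus. Suppose that every $p\in Z$, outside a set of first Baire category, satisfies at least one of the following conditions:*

(a) $p\in Q(A\underset{ext}{+}B)$;

(b) $K_\nu(p)=O(\omega(\nu)^2)$ *as $\nu\downarrow0$, with a constant which may depend on $p$.*

*Then $A\underset{t}{+}B$ is maximal monotone of type (D). Moreover, for every equivalent norm on $X$,*

$$A\underset{v}{+}B=A\underset{t}{+}B,$$

*and $A_\lambda+B_\mu$ graph-converges to this operator as $(\lambda,\mu)\to0$ in $\mathcal I$.*

**Proof:** Put $S:=A\underset{t}{+}B$. This set is closed, and it is monotone by Theorem 3.3. It suffices to prove that $Q(S)=Z$. Indeed, $S$ is then maximal monotone of type (D) by Lemma 2.2. For each equivalent norm the variational sum is a monotone extension of $S$, so it equals $S$ and is the graph limit.

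Suppose that the open set $G:=Z\setminus Q(S)$ is nonempty. By Theorem 3.3, no point of $G$ satisfies (a). Hence, up to a set of first category, $G$ is covered by the sets

$$F_m:=\{p\in Z:\ K_\tau(p)<m^2\omega(\tau)^2\text{ for all }0<\tau\le1/m\},\qquad m=1,2,\dots$$

By Baire's theorem, some $F_m$ is dense in an open ball $P\subset G$. Shrinking $P$, we may assume that its centre $p$ belongs to $F_m$. Let $\rho$ be its radius.

We claim that, for every $w\in Z$ with $r(w)=0$ and every $\tau\le1/m$,

$$E_\tau(s)\le20m^2\omega(\tau)^2\quad\text{whenever }s\in A_{\tau/2}+B_{\tau/2}\text{ and }s-w\in P. \tag{4.3}$$

To see this, take $p_n\in F_m$ converging to $s-w$. By (4.2) with equal parameters,

$$E_\tau(s)\le8r(s-p_n)+20m^2\omega(\tau)^2 .$$

Since $r(s-p_n)\to r(w)=0$, the claim follows.

Put $M:=5m$, and choose $\nu\le\min\{1/4,1/m\}$ so small that

$$2m\,\omega(\nu)+R<\rho,\qquad\text{where }R:=14M\Omega(\nu).$$

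Because $p\in F_m$, there is $s_0\in Z$ with $r(s_0-p)+E_\nu(s_0)\le m^2\omega(\nu)^2$. By (2.4) there is $w\in Z$ with

$$r(w)=0,\qquad\|s_0-p-w\|\le2m\,\omega(\nu).$$

Thus $s-w\in P$ whenever $\|s-s_0\|\le R$. In view of (4.3), Lemma 4.1 applies with $\lambda_k=\mu_k=\nu_k/2$. It yields $\bar s\in S$ with $\|\bar s-s_0\|\le R$.

The point $\bar p:=\bar s-w$ therefore lies in $P\subset G$. But $r(\bar s-\bar p)=r(w)=0$, so $\bar p\in Q(S)$. This contradiction proves that $Q(S)=Z$. ■

If $X$ is reflexive and $\overline{A+B}$, or merely the extended sum, is maximal, then (a) holds at every point. So the hypothesis of Theorem 4.12 of [14] is a special case of ours. Example 5.1 will show that ours is strictly weaker.

To express (b) through Yosida regularizations, we need a boundedness observation.

**Lemma 4.3** *Suppose that $A\underset{t}{+}B\ne\emptyset$. Let $p\in Z$, and let $s_\nu\in A+B_\nu$ satisfy $r(s_\nu-p)\le1$. Then $s_\nu$ remains bounded as $\nu\downarrow0$.*

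**Proof:** By Definition 3.1 there is a bounded family $\{s'_\nu\}$ with $E_\nu(s'_\nu)\le1$ for small $\nu$. Put $d_\nu:=\|s_\nu-s'_\nu\|$. By (3.4) and (2.3),

$$d_\nu^2\le22+8d_\nu\|s'_\nu-p\|+4\|s'_\nu-p\|^2,$$

so $d_\nu$ is bounded. ■

**Corollary 4.4** *Let $X$ be reflexive, with $X$ and $X^*$ strictly convex. Let $A,B$ be maximal monotone with $\mathrm{Dom}(A)\cap\mathrm{Dom}(B)\ne\emptyset$. For $p=(y,y^*)$, let $x_\nu$ be the solution of (1.1). Then, for any modulus $\omega$, the estimate $K_\nu(p)=O(\omega(\nu)^2)$ is equivalent to*

$$\|B_\nu x_\nu\|=O\big(\nu^{-1/2}\omega(\nu)\big). \tag{4.4}$$

*In particular, the conclusions of Theorem 4.2 hold if (4.4) is satisfied for every $p$, with one Dini modulus $\omega$.*

**Proof:** The solution exists and is unique by [15], Proposition 1. The point $s_\nu:=(x_\nu,\,y^*-J(x_\nu-y))$ belongs to $A+B_\nu$, and $r(s_\nu-p)=0$. The tempered sum contains $A+B\ne\emptyset$, so $s_\nu$ is bounded by Lemma 4.3. Now (3.2) and (4.2) give

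$$K_\nu(p)\le4\nu\|B_\nu x_\nu\|^2+O(\nu),\qquad\nu\|B_\nu x_\nu\|^2\le20K_\nu(p)+O(\nu).$$

It remains to note that $\nu=O(\omega(\nu)^2)$ for every modulus. ■

Taking $\omega\equiv1$, we recover the automatic bound $O(\nu^{-1/2})$ mentioned in the introduction. A uniform growth condition gives a rate of convergence as well, and then the domains need not meet.

**Corollary 4.5** *Let $A,B$ be maximal monotone operators of type (D) in a Banach space, and let $\omega$ be a Dini modulus. Suppose that*

$$\sqrt\nu\,\|v\|\le\omega(\nu)\big(1+\|(x,u+v)\|\big)\quad\text{whenever }0<\nu\le1,\ u\in Ax,\ v\in B_\nu x. \tag{4.5}$$

*Then the conclusions of Theorem 4.2 hold. Moreover, there are $L,\bar\nu>0$, depending only on $\omega$, such that*

$$\mathrm{dist}(s,A\underset{v}{+}B)\le L(1+\|s\|)\,\Omega(\nu)\quad\text{for all }0<\nu\le\bar\nu,\ s\in A+B_\nu .$$

**Proof:** Put $N:=(4+2\omega(1)^{-2})^{1/2}$. By (3.2), (4.1) and (4.5),

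$$E_\nu(s)\le N^2\omega(\nu)^2(1+\|s\|)^2\quad\text{for }s\in A+B_\nu,\ \nu\le1. \tag{4.6}$$

Let $L:=28N$, and choose $\bar\nu\le1/4$ with $L\Omega(\bar\nu)\le1$. Given $\nu\le\bar\nu$ and $s_0\in A+B_\nu$, put $M:=2N(1+\|s_0\|)$. The radius in Lemma 4.1 is then

$$R=L(1+\|s_0\|)\Omega(\nu)\le1+\|s_0\|.$$

If $\|s-s_0\|\le R$, then $N(1+\|s\|)\le M$. So, by (4.6), Lemma 4.1 applies with $T_k=A+B_{\nu_k}$. It gives a point of the tempered sum within distance $R$ of $s_0$, and the stated estimate follows from Theorem 3.3.

In particular the tempered sum is nonempty. Given $p\in Z$, use (2.7) to choose $s_\nu\in A+B_\nu$ with $r(s_\nu-p)\le\nu$. These points are bounded by Lemma 4.3. Hence (4.6) gives $K_\nu(p)=O(\omega(\nu)^2)$, and Theorem 4.2 applies. ■

In Hilbert spaces a dense set of data is enough, and no common modulus is needed.

**Theorem 4.6** *Let $A,B$ be maximal monotone operators in a Hilbert space. Suppose that*

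$$\sum_{k\ge0}K_{2^{-k}}(p)^{1/2}<+\infty$$

*for all $p$ in a dense subset of $Z$. Then the conclusions of Theorem 4.2 hold.*

**Proof:** Here $r(x,x^*)=\frac12\|x+x^*\|^2$, so $r(s-s')\le2r(s-p)+2r(s'-p)$. Fix $p$ in the dense set and put $\varepsilon_k:=(K_{2^{-k}}(p)+2^{-k})^{1/2}$. This sequence is summable. Choose $s_k$ with $r(s_k-p)+E_{2^{-k}}(s_k)\le\varepsilon_k^2$. By Lemma 3.2(1) and (3.1),

$$\tfrac12\|s_k-s_{k+1}\|^2=r(s_k-s_{k+1})-q(s_k-s_{k+1})\le2\varepsilon_k^2+2\varepsilon_{k+1}^2 .$$

Thus $s_k$ converges to some $\bar s$, and $r(\bar s-p)=0$. As in Lemma 4.1, $\bar s$ belongs to the tempered sum. So $Q(A\underset{t}{+}B)$ is dense, and by Lemma 2.2 it is all of $Z$. We conclude as in the first paragraph of the proof of Theorem 4.2. ■

## 5 Scope and optimality of the Dini condition

We first exhibit a pair covered by our criterion whose extended sum is a single point.

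**Example 5.1** Let $X=L^2(\mathbf R;\mathbf C)$, regarded as a real Hilbert space, and fix $1/2<\gamma<1$. The Weierstrass function

$$\theta(t):=\sum_{j\ge0}2^{-\gamma j}\cos(2^j\pi t)$$

is nowhere differentiable and satisfies $|\theta(t)-\theta(t')|\le\ell|t-t'|^\gamma$ for some $\ell$ (Hardy [10]). Let $U$ be multiplication by $e^{i\theta}$. Let $A=d/dt$ with domain $H^1(\mathbf R;\mathbf C)$, and let $B=UAU^{-1}$. Both operators are skew-adjoint, hence maximal monotone.

*The extended sum is $\{(0,0)\}$.* If $x^*\in A^\varepsilon x$, testing with all real multiples of $(y,Ay)$ gives $\langle y,x^*\rangle+\langle x,Ay\rangle=0$ for every $y\in\mathrm{Dom}(A)$. So $x\in\mathrm{Dom}(A)$ and $x^*=Ax$. Thus $A^\varepsilon=A$, and likewise $B^\varepsilon=B$.

If $0\ne x\in\mathrm{Dom}(A)\cap\mathrm{Dom}(B)$, then $x$ and $e^{-i\theta}x$ are locally absolutely continuous. On an interval where $x$ does not vanish, $e^{i\theta}$, and therefore $\theta$, would be differentiable almost everywhere. This is impossible, so the domains meet only at $0$.

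*The variational sum is maximal.* We have $A_\nu=\nu^{-1}(I-(I+\nu A)^{-1})$ and $B_\nu=UA_\nu U^{-1}$, where
$$(I+\nu A)^{-1}x(t)=\int_0^\infty e^{-h}x(t-\nu h)\,dh.$$
Hence

$$(B_\nu-A_\nu)x(t)=\frac1\nu\int_0^\infty e^{-h}\big(1-e^{i(\theta(t)-\theta(t-\nu h))}\big)\,x(t-\nu h)\,dh .$$

Since $\int_0^\infty e^{-h}h^\gamma dh\le1$, this gives $\|B_\nu-A_\nu\|\le\ell\nu^{\gamma-1}$.

Let $x\in\mathrm{Dom}(A)$ and $x^*=Ax+B_\nu x$. As $\langle Ax,A_\nu x\rangle=\langle Ax,(I+\nu A)^{-1}Ax\rangle\ge0$, we have

$$\|Ax\|\le\|Ax+A_\nu x\|\le\|x^*\|+\ell\nu^{\gamma-1}\|x\|.$$

Therefore $\|B_\nu x\|\le2\|x^*\|+\ell\nu^{\gamma-1}\|x\|$. This yields (4.5) with $\omega(\nu)=(2+\ell)\nu^{\gamma-1/2}$. By Corollary 4.5, the variational sum is maximal monotone and is the same for all equivalent norms. ■

Finally we show that Theorem 4.2 is false for every modulus which is not a Dini modulus.

**Theorem 5.2** *Let $\omega$ be a modulus with $\int_0^1\omega(t)t^{-1}dt=+\infty$. Then there are maximal monotone operators $A,B$ in the Euclidean plane such that:*

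(1) *$B$ is the normal cone to a line, and $0\in A0\cap B0$;*

(2) *$K_\nu(p)=O(\omega(\nu)^2)$ for every $p$;*

(3) *$A\underset{v}{+}B$ is not maximal monotone.*

**Proof:** We begin with an auxiliary function. Put $\omega_k:=\omega(4^{-k})$ for $k\ge0$. Then $\omega_{k-1}/2\le\omega_k\le\omega_{k-1}$ and $\sum\omega_k=+\infty$. For $k\ge1$ let

$$\tau_k:=\omega_k-\tfrac12\omega_{k-1}\in[0,\omega_k],\qquad\sigma_k:=1+\tau_1+\dots+\tau_k .$$

Since $\sum_{k=1}^n\tau_k\ge\frac12\sum_{k=1}^n\omega_k-\frac12\omega_0$, the series $\sum\tau_k$ diverges. The Abel–Dini theorem gives

$$\sum\tau_k/\sigma_k=+\infty,\qquad\sum\tau_k/\sigma_k^2<+\infty.$$

Put $y_k:=2^{-k}\omega_k$ and $\Delta_k:=2^k\tau_k/\sigma_k^2$, and note that $y_k\le y_{k-1}/2$. Define $g$ on $(0,+\infty)$ as follows: $g=0$ on $[y_0,+\infty)$, $g(y_k)=\Delta_1+\dots+\Delta_k$, and $g$ is affine on each $[y_k,y_{k-1}]$. This function is nonnegative, nonincreasing and locally Lipschitz. From $\Delta_k\le2^k\omega_k-2^{k-1}\omega_{k-1}$ we get

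$$g(y_k)\le2^k\omega_k. \tag{5.1}$$

Moreover,

$$\int_0^\infty g\le\sum\Delta_ky_{k-1}\le2\omega_0\sum\frac{\tau_k}{\sigma_k^2}<+\infty,$$

$$\int_0^\infty\sqrt{|g'|}=\sum\sqrt{\Delta_k(y_{k-1}-y_k)}\ge\sum\sqrt{\Delta_ky_k}\ge\sum\frac{\tau_k}{\sigma_k}=+\infty .$$

By the Cauchy–Schwarz inequality on $(0,y_0)$, the last relation also implies that $g(y)\to+\infty$ as $y\downarrow0$.

Now we define the operators. For $y>0$ and $x\in\mathbf R$ put

$$\kappa(y):=2+\sin\Big(\int_y^\infty\sqrt{|g'|}\Big),\qquad h(y):=\kappa(y)+2\int_0^yg,$$

$$\Phi(x,y):=\big(h(y)x,\ -x^2g(y)\big).$$

The function $h$ is bounded and $h\ge1$. The map $\Phi$ is locally Lipschitz, and it is $C^1$ off the lines $y=y_k$. Off these lines the symmetric part of its Jacobian is

$$\begin{pmatrix}h&x\kappa'/2\\ x\kappa'/2&x^2|g'|\end{pmatrix},$$

which is positive semidefinite because $\kappa'^2\le|g'|$. A nonhorizontal segment in the open upper half-plane meets only finitely many of these lines. Integrating along such segments, and using continuity for horizontal ones, we see that $\Phi$ is monotone.

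Let $A$ be any maximal monotone extension of $\Phi$. Since $\Phi(0,y)=0$ and $A$ is closed, $0\in A0$. Let $B$ be the normal cone to $\mathbf R\times\{0\}$, so that $B(x,0)=\{0\}\times\mathbf R$ and $B_\nu(x,y)=(0,y/\nu)$. Then (1) holds.

To prove (2), fix $p\in\mathbf R^2\times\mathbf R^2$ and let $(z_1,z_2)$ be the sum of its two components. Put

$$t_k:=\frac{z_1}{1+h(y_k)},\qquad s_k:=\big((t_k,0),\ (h(y_k)t_k,z_2)\big).$$

Then $r(s_k-p)=0$. A splitting of $s_k$ is given by

$$a=(t_k,y_k),\quad u=\Phi(a),\quad b=(t_k,0),\quad v=\big(0,\ z_2+t_k^2g(y_k)\big).$$

Its $4^{-k}$-energy is at most $4^ky_k^2+C4^{-k}(1+g(y_k)^2)$, with $C$ independent of $k$. By (5.1) and the inequality $2^{-k}\le\omega_k/\omega_0$, this is $O(\omega_k^2)$. For $4^{-k}\le\nu\le4^{1-k}$ we have $K_\nu(p)\le4K_{4^{-k}}(p)$ by (3.1), and $\omega_k\le\omega(\nu)$. This proves (2).

To prove (3), fix $j\in\{1,3\}$, $t\ne0$ and $\eta\in\mathbf R$. Since $\int_0^\infty\sqrt{|g'|}$ diverges, there are $\delta_n\downarrow0$ with $\kappa(\delta_n)=j$. The numbers

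$$\mu_n:=\frac{\delta_n}{\eta+t^2g(\delta_n)}$$

are positive for large $n$ and tend to $0$. The points $((t,\delta_n),(h(\delta_n)t,\eta))$ belong to $A+B_{\mu_n}$ and converge to $((t,0),(jt,\eta))$. Hence every point $((x,y),(\xi,\zeta))$ of the variational sum satisfies

$$(x-t)(\xi-jt)+y(\zeta-\eta)\ge0 .$$

Since $\eta$ is arbitrary, $y=0$. Since $t\ne0$ is arbitrary, $\xi=jx$. This holds for both $j=1$ and $j=3$, so $x=\xi=0$. The variational sum is thus contained in $\{(0,0)\}\times(\{0\}\times\mathbf R)$, which is a proper subset of the monotone set $\{(0,0)\}\times\mathbf R^2$. ■

Combining Theorems 4.2 and 5.2, we obtain the exact threshold.

**Corollary 5.3** *For a modulus $\omega$, the following are equivalent:*

(1) $\int_0^1\omega(t)t^{-1}dt<+\infty$;

(2) *in every Banach space, any two maximal monotone operators of type (D) with $K_\nu(p)=O(\omega(\nu)^2)$ for all $p$ have a maximal monotone variational sum;*

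(3) *the implication in (2) holds in the Euclidean plane for operators whose domains meet.*

By Corollary 4.4, the same threshold governs the growth condition (4.4). For $\omega(\nu)=(2\sigma+|\log\nu|)^{-\sigma}$ this gives the two assertions made after (1.1). The optimality concerns the rate: we do not claim that the hypothesis of Theorem 4.2 is necessary for each individual pair whose variational sum is maximal.
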